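\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\calL{\mathcal{L}}
\newcommand\lh{\mathsf{lh}}
\newcommand\ReLU{\operatorname{ReLU}}
\newcommand\wP{\mathrm{wP}}
\newcommand\sP{\mathrm{sP}}
\newcommand\bR{\bm{R}}
\newcommand\ii{\mathrm{i}}
\renewcommand\Re{\operatorname{Re}}

\title[Lower bounds for universal Positivstellens\"atze]{Quadratic Lower Bounds for Universal Positivstellens\"atze and a Threshold at Gevrey Order Two}
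\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P10, 26E10, 68Q17, 90C26}
\keywords{Positivstellensatz, universal terms, length of certificates, sums of squares, Gevrey classes}

\begin{document}

\begin{abstract}
The axiomatic Positivstellens\"atze of Kim, Gehret, Ma and Mare\v{c}ek obtain certificates of positivity by substituting an objective and $k$ constraints into universal terms. The expanded length is cubic in $k$ for the strict certificate and quadratic for the weak one, and it was left open whether much shorter universal certificates exist. We show that the least length is $\Theta(k^2)$ in both cases. The weak lower bound holds over the reals, with Fischer's auxiliary functions, for Gevrey functions of order $2$ in four variables. With the same auxiliary functions, linear length suffices for weak certificates in every Gevrey class of order greater than $2$, and for smooth functions. If the denominator and the free term may each have $m\leq k$ summands, the least length of a universal weak certificate is $\Theta(k^2/m)$. The main step is a theorem on sums of squares: a sum of $N$ nonzero nonnegative functions of separate variables on the unit cube, each vanishing at the origin, is never a sum of fewer than $N$ squares of Gevrey functions of order $2$. For any larger order a single square can suffice.
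\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The identities
\[
g=t_0^2+\textstyle\sum_{i=1}^kt_i^2f_i\qquad\text{and}\qquad p^2g=t_0^2+\sum_{i=1}^kt_i^2f_i ,
\]
with suitable conditions on the zeros of $t_0$ and $p$, show that $g$ is positive, respectively nonnegative, wherever $f_1,\ldots,f_k$ are nonnegative. Fischer \cite{Fischer} constructed such identities explicitly for differentiable functions. Kim, Gehret, Ma and Mare\v{c}ek \cite{KGMM} turned his construction into a list of \emph{universal terms}. These are fixed expressions in the field operations and a few auxiliary functions, and they produce the witnesses in every function algebra that satisfies certain closure axioms.

A Positivstellensatz of this kind has a length, namely the number of symbols in the identity, which depends on $k$ alone. In \cite[Proposition~7.1]{KGMM} the length is $72k^3+O(k^2)$ in the strict case and $707k^2+O(k)$ in the weak case. No lower bound is given there, and \cite[\S10]{KGMM} leaves open whether these lengths can be reduced substantially. We determine the optimal order of both. It is quadratic in each case, for different reasons.
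\begin{enumerate}
\item[(i)] In a strict certificate, continuity forces the multiplier of each constraint to involve all the other constraints.
\item[(ii)] In a weak certificate, not even infinite differentiability forces this. An obstruction appears only when the growth of the derivatives is restricted. In the Gevrey scale it appears exactly at order $2$, which is the order of the function $\exp(-1/x)$ used in Fischer's smooth construction.
\end{enumerate}
The first point is elementary, and most of the paper concerns the second.

\subsection{Contributions and organization}
Section~\ref{sec:setup} recalls the axioms and defines the quantities to be bounded. Section~\ref{sec:main} states the results. For $k\geq2$, the least length of a universal strict certificate lies between $2k^2$ and $(6+o(1))k^2$ (Theorem~\ref{thm:strict}). That of a universal weak certificate lies between $k^2/2$ and $(7+o(1))k^2$, and there is a trade-off, sharp up to a constant factor, between the length and the number of summands (Theorem~\ref{thm:weak}). The weak lower bound rests on Theorem~\ref{thm:squares}, on sums of squares of Gevrey functions. In Section~\ref{sec:examples} we find the optimal order for particular algebras, and obtain the threshold at Gevrey order $2$ (Corollary~\ref{cor:threshold}). Theorem~\ref{thm:squares} is proved in Section~\ref{sec:squares}, the bounds on length in Section~\ref{sec:proofs}, and the assertions about particular algebras in Section~\ref{sec:verification}.

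\section{Background}\label{sec:background}

Acquistapace, Andradas and Broglia \cite{AAB} proved strict and weak Positivstellens\"atze for definable differentiable functions. Their work, \cite{Fischer} and \cite{KGMM} are the closest predecessors of ours. From the last two we take the device of recording the violated constraints in one gated sum, and that of multiplying a root by a gate to keep it in the algebra. Quantitative work on polynomial Positivstellens\"atze mostly concerns degrees; see \cite{Stengle} and, recently, \cite{Blomenhofer}. We know of no earlier superlinear lower bound for the length of universal terms.

A sum $\varphi_1(x_1)+\cdots+\varphi_N(x_N)$ of nonzero nonnegative \emph{analytic} germs vanishing at $0$ requires $N$ analytic squares. Indeed, the common complex zeros of fewer than $N$ germs would form a set of positive dimension on which the sum is singular. This familiar argument also gives lower bounds in algebraic complexity \cite{Kumar}. A related fact is the theorem of Ehrenfeucht and Pe\l czy\'nski that $f(x)+g(y)+h(z)$ is irreducible for nonconstant complex polynomials $f,g,h$; see \cite{Schinzel}, and \cite{KaltofenMay} for distances to reducible polynomials in general.

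The argument with singular points does not apply to flat functions, and for them its conclusion fails in $C^\infty$. There are specially constructed smooth functions that are not sums of squares of a given regularity \cite{BBCP,KorobenkoSawyer}. There are also smooth functions that lie outside a Denjoy--Carleman class although one of their powers lies in it \cite{Thilliez}. Particular examples do not suffice for our purpose, since the functions $\varphi_i$ are chosen by whoever writes the certificate. We need an obstruction that applies to all choices.

\section{The axiomatic setting}\label{sec:setup}

\subsection{Scalars and algebras}
We follow \cite[\S3]{KGMM}. The language $\calL_{\wP}$ consists of $\leq,0,1,-,+,\cdot,(\cdot)^{-1}$ and unary symbols $\sigma,\rho,\xi$. A model $\bR=(R;\ldots)$ of $T_{\wP}$ is an ordered field, with $0^{-1}=0$, in which $\sigma$ and $\xi$ are nonnegative, $\xi(a)>0$ exactly when $a>0$, and
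\[
\sigma(ab)=\sigma(a)\sigma(b),\qquad \rho(a)\geq0,\qquad \sigma(\rho(a))=a\qquad(a,b\geq0).
\]
The function $\xi$ is called the \emph{gate}. Both $\sigma$ and $\rho$ vanish at $0$ and are positive at positive arguments \cite[Lemma~8.1]{KGMM}. The language $\calL_{\sP}$ has two more symbols, $\delta$ and $\nu$. The theory $T_{\sP}$ adds that $\delta(a)>0$ and $\delta(a)\geq2a$, that $\nu(a,b)>0$ if $a>0$ or $b>0$, and that $\nu(a,b)\leq b$ if $a\leq0<b$.

The closure axioms for a set $A\subseteq R^X$ are as follows, with $f,g,h$ ranging over $A$.
\begin{enumerate}
\item[(A0)] $A$ is a subring of $R^X$ containing $1$.
\item[(A1)] If $f>0$ on $X$, then $f^{-1}\in A$.
\item[(A2)] $\xi(f)\in A$.
\item[(A3s)] If $f>0$ on $X$, then $\sigma(f),\rho(f)\in A$.
\item[(A4s)] If $\{f\geq0\}\subseteq\{g\neq0\}$, then $\xi(f)g^{-1}\in A$.
\item[(A$\delta$)] $\delta(f)\in A$.
\item[(A$\nu$)] If $\{f\leq0\}\subseteq\{g>0\}$, then $\nu(f,g)\in A$.
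\item[(A3w)] If $f\geq0$ on $X$, then $\sigma(f),\rho(f)\xi(f)\in A$.
\item[(A4w)] $\xi(-f)f^{-1}\in A$.
\item[(A5w)] If $\{h\geq0\}\subseteq\{g\geq0\}$, then $\xi(g^2)\xi(g+4h)(g+h)^{-1}\in A$.
\end{enumerate}
The first seven make up (AsP). The last three, with (A0) and (A2), make up (AwP).

\begin{example}[Fischer's scalars]\label{ex:fischer}
Fix an integer $d\geq1$. For $r\in\N\cup\{\infty\}$ let $\bR_r$ be the real field with
\[
\sigma(x)=x^{2d},\qquad\rho(x)=|x|^{1/2d},\qquad\delta(x)=2\sqrt{1+x^2},\qquad\nu(x,y)=\sqrt{x^2+y^2}+x .
\]
For $x>0$ its gate is $\xi(x)=x^{2r+2}$ if $r<\infty$, and $\xi(x)=\exp(-1/x)$ if $r=\infty$. Then $\bR_r\models T_{\sP}$, and $C^r(U)$ satisfies (AsP) and (AwP) for every open $U\subseteq\R^n$. This is \cite[\S9.4]{KGMM}, applied to the structure on $\R$ in which all sets are definable.
\end{example}

For $s>1$, the \emph{Gevrey class} $G^s(U)$ consists of those $f\in C^\infty(U)$ that satisfy, on each compact subset of $U$ and for some $B$ depending on it,
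\begin{equation}\label{eq:gevrey}
|\partial^\alpha f|\leq B^{|\alpha|+1}(|\alpha|!)^s\qquad\text{for all }\alpha .
\end{equation}
We define $G^s([0,1]^N)$ by the same estimate on the closed cube. These classes contain the analytic functions and are closed under sums, products and composition; see for instance \cite{RainerSchindl}. All functions in them are taken to be real-valued.

\subsection{Schemes and their length}
Data $g,f_1,\ldots,f_k\in A$ are \emph{strictly admissible} if $g>0$ on $\bigcap_i\{f_i\geq0\}$, and \emph{weakly admissible} if $g\geq0$ there. Terms in $z_0,\ldots,z_k$ carry a tilde. The same letter without it denotes the function obtained by substituting $g,f_1,\ldots,f_k$ pointwise.

\begin{definition}\label{def:scheme}
A \emph{strict scheme} for $(\bR,A)$ is a list of terms $\tilde t_0,\ldots,\tilde t_k$ such that, for all strictly admissible data, the $t_i$ are everywhere positive elements of $A$ and
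\begin{equation}\label{eq:strict}
g=\sigma(t_0)+\textstyle\sum_{i=1}^k\sigma(t_i)f_i .
\end{equation}
A \emph{weak scheme of width $m$} is a list of terms $\tilde p_1,\ldots,\tilde p_m,\tilde q_1,\ldots,\tilde q_m,\tilde t_1,\ldots,\tilde t_k$ such that, for all weakly admissible data, the $p_l,q_l,t_i$ are nonnegative elements of $A$ and
\begin{equation}\label{eq:weak}
\bigl(\textstyle\sum_{l=1}^m\sigma(p_l)\bigr)g=\sum_{l=1}^m\sigma(q_l)+\sum_{i=1}^k\sigma(t_i)f_i,\qquad\bigcap_l\{p_l=0\}=\{g=0\}.
\end{equation}
A strict scheme is \emph{universal} if it consists of $\calL_{\sP}$-terms and serves for all $\bR\models T_{\sP}$ and all $A$ satisfying (AsP). Universal weak schemes are defined in the same way from $\calL_{\wP}$, $T_{\wP}$ and (AwP).
\end{definition}

Theorems~4.1 and~4.2 of \cite{KGMM} assert the existence of universal strict schemes and of universal weak schemes of width one. As in that paper, $\lh(\tilde t)$ counts the occurrences of variables, constants and function symbols in $\tilde t$, with $a-b$ and $a/b$ standing for $a+(-b)$ and $a\cdot b^{-1}$. The \emph{length} of a scheme is the total length of the two sides of its identity, written as terms. We write $S(k)$ for the least length of a universal strict scheme, and $W_m(k)$ for that of a universal weak scheme of width $m$.

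By a \emph{real structure} we mean an expansion of the real field to a model of $T_{\wP}$, possibly with further function symbols of arity at most two, interpreted arbitrarily. Schemes for a real structure may use all its symbols. In any such language, a term with $v$ occurrences of variables has length at least $2v-1$.

\section{Main results}\label{sec:main}

\begin{theorem}[The length of strict certificates]\label{thm:strict}
For $k\geq2$,
\[
2k^2\ \leq\ S(k)\ \leq\ 6k^2+O(k\log k).
\]
The lower bound holds for every strict scheme for $(\bR,A)$, where $\bR$ is a real structure and $A$ satisfies \textup{(A3s)} and $\Q[x_1]\subseteq A\subseteq C^0(\R^n)$ for some $n\geq1$.
\end{theorem}

\begin{theorem}[The length of weak certificates]\label{thm:weak}
For $1\leq m\leq k$,
\[
\frac{k^2}{2m}\ \leq\ W_m(k)\ \leq\ \frac{7k^2}{m}+O(k),
\]
with an absolute implied constant. The lower bound holds for every weak scheme of width $m$ for $(\bR,G^s(\R^{2m+2}))$, where $1<s\leq2$ and $\bR$ is a real structure with $\sigma(x)=x^{2d}$.
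\end{theorem}

Thus a factor of order $k$ can be removed from the strict certificate of \cite{KGMM}, and no more, while the weak certificate can be shortened only by a constant factor. In the algebras named, no other choice of unary or binary auxiliary functions, for the given $\sigma$, gets below these bounds.

\begin{theorem}[Sums in separate variables]\label{thm:squares}
Let $\varphi_1,\ldots,\varphi_N:[0,1]\to[0,\infty)$ be continuous functions that vanish at $0$, none of them identically zero. If
\[
\varphi_1(x_1)+\cdots+\varphi_N(x_N)=P_1(x)^2+\cdots+P_m(x)^2\qquad\text{on }[0,1]^N
\]
with $P_1,\ldots,P_m\in G^2([0,1]^N)$, then $m\geq N$.
\end{theorem}

\begin{remark}[Sharpness]
The bound $N$ is attained by $\varphi_i(x)=x^2$. The order $2$ cannot be raised: for $\varphi_i(x)=x\exp(-2e^{1/x})$, the sum is the square of a function that lies in $G^s$ for every $s>2$ (Lemma~\ref{lem:root}, with $d=1$).
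\end{remark}

\subsection{The terms}

\begin{definition}[The strict construction]\label{def:strict}
Let $k\geq2$, and let $\tilde K$ be the product of $\lceil\log_2k\rceil$ factors $1+1$. For $1\leq i\leq k$ put
\begin{align*}
\tilde\psi&:=\textstyle\sum_{j=1}^k\xi(-z_j)z_j, & \tilde w&:=\xi(z_0)-\tilde\psi,\\
\tilde M&:=1+z_0z_0, & \tilde c_i&:=\bigl(\tilde K(1+z_iz_i)\bigr)^{-1},\\
\tilde v&:=z_0+\tilde M-\tilde M\xi(z_0)/\tilde w, &
\tilde\lambda_i&:=\tilde c_i(z_0+\tilde M)+\tilde M\bigl(\xi(-z_i)-\tilde c_i\xi(z_0)\bigr)/\tilde w,
\end{align*}
and let $\tilde t_0:=\rho\bigl(\tilde v(1-\sum_j\tilde c_jz_j)\bigr)$ and $\tilde t_i:=\rho(\tilde\lambda_i)$.
\end{definition}

\begin{definition}[The weak constructions]\label{def:weak}
Put
\[
\pi_0(z):=z\,\sigma(\xi(z)),\qquad\pi_1(z):=\xi(z)\,\xi(\pi_0(z)),\qquad\pi_2(z):=\rho(\pi_0(z))\,\xi(\pi_0(z)).
\]
Partition $\{1,\ldots,k\}$ into nonempty blocks $I_1,\ldots,I_m$ of size at most $\lceil k/m\rceil$. For $1\leq l\leq m$ and $i\in I_l$ put
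\begin{align*}
\tilde H_l&:=-\textstyle\sum_{j\in I_l}\sigma(\theta(-z_j))z_j, &
\tilde p_l&:=\pi_1(z_0)+\pi_1(-z_0)\,\rho(\tilde H_l)\,\tilde E_l,\\
\tilde q_l&:=\pi_2(z_0), &
\tilde t_i&:=\pi_2(-z_0)\,\theta(-z_i)\,\tilde E_l .
\end{align*}
In the \emph{universal construction}, $\theta(z):=\xi(z)$ and $\tilde E_l:=\xi(\tilde H_l)$. In the \emph{short construction}, $m=1$, $\theta(z):=\xi(\xi(z))$ and $\tilde E_1:=1$.
\end{definition}

The short construction has length $O(k)$, since each $\tilde t_i$ has bounded length.

\subsection{The idea of the proofs}
The factor $\xi(H_l)$ keeps $\rho(H_l)$ in the algebra, but it must then be repeated in every multiplier of its block. We have to show that some such repetition is unavoidable. In a weak scheme of width one and subquadratic length there are three constraints, none of whose multipliers mentions the other two. If the remaining constraints are set to zero and $g$ to a negative constant, the identity expresses a sum of three functions of separate variables as a sum of two squares. This leads to a contradiction with Theorem~\ref{thm:squares}.

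For that theorem we look at the box on which each $\varphi_i$ passes from $4^{-n}$ to $4^{1-n}$. The sizes of these boxes are summable, so along a subsequence they are $o(1/n)$. On such a box, a function of class $G^2$ differs from its Taylor polynomial of degree less than $n$ by a superexponentially small amount. A topological argument in the complex domain shows, however, that fewer than $N$ squares of such polynomials can approximate the sum no better than exponentially.

\section{Examples}\label{sec:examples}

Table~\ref{tab} collects the optimal orders for several classes of algebras. The propositions of this section are proved in Section~\ref{sec:verification}.

\begin{table}[ht]
\centering
\caption{The least length of a scheme; weak schemes have width one.}\label{tab}
\begin{tabular}{@{}llcc@{}}
\toprule
scalars & algebra & strict & weak\\
\midrule
all models & all algebras satisfying the axioms & $\Theta(k^2)$ & $\Theta(k^2)$\\
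$\bR_\infty$ & $G^2(\R^n)$, $n\geq4$ & $\Theta(k^2)$ & $\Theta(k^2)$\\
$\bR_\infty$ & $G^s(\R^n)$, $s>2$, $n\geq1$ & $\Theta(k^2)$ & $\Theta(k)$\\
$\bR_r$ & $C^r(\R^n)$, $0\leq r\leq\infty$, $n\geq1$ & $\Theta(k^2)$ & $\Theta(k)$\\
all models & $R^X$, $X\neq\varnothing$ & $\Theta(k\log k)$ & $\Theta(k)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Continuous, differentiable and Gevrey functions}
Let $U\subseteq\R^n$ be open.

\begin{proposition}\label{prop:axioms}
Over $\bR_\infty$, the algebra $G^s(U)$ satisfies \textup{(AsP)} and \textup{(AwP)} for every $s\geq2$.
\end{proposition}

\begin{proposition}\label{prop:short}
The short construction is a weak scheme for $(\bR,A)$ in each of the following cases:
\begin{enumerate}
\item $\bR\models T_{\wP}$, $A$ satisfies \textup{(AwP)}, and $\rho(f)\in A$ for all nonnegative $f\in A$;
\item $\bR=\bR_r$ and $A=C^r(U)$, where $r\in\N\cup\{\infty\}$;
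\item $\bR=\bR_\infty$ and $A=G^s(U)$, where $s>2$.
\end{enumerate}
\end{proposition}

Case (1) covers $R^X$, as well as the algebras of definable and of continuous functions in \cite[Corollary~5.1 and Proposition~5.2(2)]{KGMM}.

\begin{corollary}[The threshold]\label{cor:threshold}
Let $n\geq4$. The least length of a weak scheme of width one for $(\bR_\infty,G^s(\R^n))$ is $\Theta(k^2)$ if $s=2$, and $\Theta(k)$ if $s>2$.
\end{corollary}

\begin{proof}
A scheme for $G^2(\R^n)$ is one for $G^2(\R^4)$, as is seen from data that depend on four coordinates only. Hence the case $s=2$ follows from Theorem~\ref{thm:weak} and Proposition~\ref{prop:axioms}. The case $s>2$ follows from Proposition~\ref{prop:short}, since every scheme has length at least $k$.
\end{proof}

\subsection{Arbitrary functions}
Without continuity the strict certificate becomes shorter as well, though not linear, because its multipliers must be small without being zero.

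\begin{proposition}\label{prop:arbitrary}
Let $X\neq\varnothing$ and $k\geq2$. The least length of a strict scheme in $\calL_{\sP}$ that serves for $(\bR,R^X)$ for all $\bR\models T_{\sP}$ is $\Theta(k\log k)$.
\end{proposition}

\section{Sums of squares of Gevrey functions}\label{sec:squares}

\subsection{Lifting a segment}
The first lemma finds a complex path along which a polynomial takes prescribed values. What matters is that the path stays in a disc independent of the degree. We use the length--area method, in the manner of the star theorem of Gross \cite{Nevanlinna}. We also use Koebe's theorem: the image of a disc with centre $w$ and radius $\eta$ under a univalent function $\psi$ contains the open disc with centre $\psi(w)$ and radius $\eta|\psi'(w)|/4$.

\begin{lemma}\label{lem:lift}
Let $\ell>0$ and $T:=e^{26\ell}$. Let $\varphi$ be a real polynomial of degree at most $D$ with $\varphi(0)\leq2$ and $\varphi(1)\geq3$. Then there are $u\in(2,3)$ and a continuous map $\gamma:[-\ell,\ell]\to\CC$ such that, for all $t$,
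\[
\gamma(-t)=\overline{\gamma(t)},\qquad\varphi(\gamma(t))=u-|t|+\ii t,\qquad|\gamma(t)|\leq T,\qquad|\varphi'(\gamma(t))|\geq\frac1{24D(T+1)} .
\]
\end{lemma}

\begin{proof}
Consider the parallel lines $\Lambda_u:=u+(-1+\ii)\R$, for $u\in\R$. The polynomial $\varphi$ is not constant and has fewer than $D$ complex critical values. Remove from $(2,3)$ those $u$ for which $\Lambda_u$ contains one of them. Finitely many open intervals $J$ remain. Over each strip $\bigcup_{u\in J}\Lambda_u$ the map $\varphi$ is a covering. By the intermediate value theorem, we may therefore choose on this strip a holomorphic branch $\psi$ of $\varphi^{-1}$ that maps some point of $J$ into $(0,1)$. On $J$, both $\psi$ and $\overline\psi$ lift the identity, and they agree at that point, so $\psi$ is real on $J$. It omits the values $0$ and $1$ there, since $\varphi(0),\varphi(1)\notin J$. Hence $\psi(J)\subseteq(0,1)$. These branches define a holomorphic function $\psi$ on the union $\Omega$ of the strips, which is injective because $\varphi\circ\psi=\mathrm{id}$.

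Put $\eta:=1/(6D)$, and let $V$ be the set of $u\in(2,3)$ for which $\Lambda_u$ has distance at least $\eta$ from every critical value. Each critical value excludes an interval of length $2\sqrt2\,\eta$, so $V$ has measure greater than $\frac12$. We claim that for some $u\in V$ the path
\[
\gamma_u(t):=\psi(u+(-1+\ii)t),\qquad0\leq t\leq\ell,
\]
stays in $\{|z|\leq T\}$. Suppose not. Put $\mu:=|\psi'/\psi|$ where $1<|\psi|<T$, and $\mu:=0$ elsewhere in $\Omega$. For $u\in V$ the path $\gamma_u$ starts in the unit disc and crosses the annulus $\{1<|z|<T\}$. By the Cauchy--Schwarz inequality,
\[
(\log T)^2\leq\Bigl(\sqrt2\int_0^\ell\mu(u+(-1+\ii)t)\,dt\Bigr)^2\leq2\ell\int_0^\ell\mu(u+(-1+\ii)t)^2\,dt .
\]
In the coordinates $(u,t)$ the element of area is $du\,dt$. Integrating over $V$, and using the injectivity of $\psi$, we obtain
\[
\frac{(\log T)^2}{4\ell}\leq\iint_\Omega\mu^2\leq\iint_{1<|z|<T}\frac1{|z|^2}=2\pi\log T .
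\]
Thus $26\ell\leq8\pi\ell$, which is false. This proves the claim.

Fix such a $u$, and put $\gamma(t):=\gamma_u(t)$ and $\gamma(-t):=\overline{\gamma_u(t)}$ for $t\geq0$; this is consistent because $\gamma_u(0)$ is real. Only the last inequality remains, and by symmetry we may take $t\geq0$. Let $z:=\gamma(t)$. The open disc with centre $\varphi(z)$ and radius $\eta$ contains no critical value, so it carries a univalent branch of $\varphi^{-1}$ that sends its centre to $z$. By Koebe's theorem, the image contains the open disc with centre $z$ and radius $\eta/(4|\varphi'(z)|)$. The image does not contain both $0$ and $1$, since $\varphi(1)-\varphi(0)\geq1>2\eta$. Hence $\eta/(4|\varphi'(z)|)\leq T+1$.
\end{proof}

\subsection{Approximation by few squares}
We need two facts about continuous maps $S^j\to S^j$ with $j\geq1$. An odd map has odd degree, by Borsuk's theorem \cite[Proposition~2B.6]{Hatcher}. An even map has even degree, since it factors through the double covering of projective space.

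\begin{proposition}\label{prop:approx}
For every $N\geq3$ there is $c>0$ with the following property. Let $n\geq1$, and let $Q_1,\ldots,Q_{N-1}\in\R[y_1,\ldots,y_N]$ have degree at most $n$. Let $\chi_1,\ldots,\chi_N$ be real polynomials in one variable, of degree at most $2n$, with $\chi_j(0)\leq2$, $\chi_j(1)\geq3$ and $|\chi_j|\leq5$ on $[0,1]$. Then
\[
E(y):=\textstyle\sum_{l=1}^{N-1}Q_l(y)^2-\sum_{j=1}^N\chi_j(y_j)\qquad\text{satisfies}\qquad\sup_{[0,1]^N}|E|\geq c^n .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:lift} to each $\chi_j$ with $\ell=2N$ and $D=2n$. This gives $u_j$ and $\gamma_j$, and the radius $T$ depends only on $N$. Put $b:=\sum_ju_j\in(2N,3N)$ and
\[
\Sigma:=\bigl\{\tau\in\R^N:\textstyle\sum_j\tau_j=0,\ \sum_j|\tau_j|=b\bigr\}.
\]
Radial projection identifies $\Sigma$ with $S^{N-2}$ and commutes with $\tau\mapsto-\tau$. On $\Sigma$ we have $|\tau_j|\leq b/2\leq\ell$, so $\zeta(\tau):=(\gamma_1(\tau_1),\ldots,\gamma_N(\tau_N))$ is defined. It satisfies
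\[
\zeta(-\tau)=\overline{\zeta(\tau)},\qquad\textstyle\sum_j\chi_j(\zeta_j(\tau))=b-\sum_j|\tau_j|+\ii\sum_j\tau_j=0 .
\]

Write $Q=(Q_1,\ldots,Q_{N-1})$, and consider the maps
\[
\Sigma\to\R^{N-1},\qquad\tau\mapsto\Re\bigl(e^{\ii\vartheta}Q(\zeta(\tau))\bigr)\qquad(0\leq\vartheta\leq\pi/2).
\]
As $Q$ has real coefficients, the map is even for $\vartheta=0$ and odd for $\vartheta=\pi/2$. If none of them had a zero, normalising would give a homotopy between an even and an odd map $S^{N-2}\to S^{N-2}$, whose degrees differ. Hence $e^{\ii\vartheta}Q(\zeta)$ is purely imaginary for some $\vartheta$ and some $\zeta=\zeta(\tau)$. At this point
\begin{equation}\label{eq:small}
\textstyle\sum_l|Q_l(\zeta)|^2=\bigl|\sum_lQ_l(\zeta)^2\bigr|=|E(\zeta)| .
\end{equation}

Let $\|\cdot\|$ be the supremum norm on $[0,1]^N$. We may assume that $\|E\|\leq1$, so that $\|Q_l\|\leq\sqrt{5N+1}$. By Bernstein's lemma \cite[Theorem~5.5.7]{Ransford}, a polynomial $F$ of degree at most $D$ in one variable satisfies $|F(z)|\leq(4|z|+3)^D\sup_{[0,1]}|F|$ for $z\in\CC$. Apply this in each variable on the polydisc of radius $T+1$, and then use Cauchy's estimate. With $K:=(4T+7)^{2N}$, we obtain
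\[
|F(\zeta)|,\ |\partial_1F(\zeta)|\leq K^n\|F\|
\]
for every polynomial $F$ of degree at most $2n$ in $N$ variables. Now $\chi_1'(\zeta_1)=2\sum_lQ_l(\zeta)\partial_1Q_l(\zeta)-\partial_1E(\zeta)$. Lemma~\ref{lem:lift} and \eqref{eq:small} therefore give
\[
\frac1{48n(T+1)}\leq2N\bigl(K^n\|E\|\bigr)^{1/2}K^n\sqrt{5N+1}+K^n\|E\| .
\]
Since $T$ and $K$ depend only on $N$, the assertion follows.
\end{proof}

\subsection{The choice of a scale}

\begin{proof}[Proof of Theorem~\ref{thm:squares}]
Suppose that $m<N$. After adding zero functions to the $P_l$, and adding the squares of two new variables to both sides, we may assume that $m=N-1$ and $N\geq3$. Choose $B$ such that all $P_l$ satisfy \eqref{eq:gevrey} with $s=2$.

For large $n$ put $a_j(n):=\min\{x\in[0,1]:\varphi_j(x)=4^{-n}\}$. By continuity, $\varphi_j<4^{-n}$ on $[0,a_j(n))$. Hence $w_j(n):=a_j(n-1)-a_j(n)$ is positive. The numbers $\omega_n:=\sum_jw_j(n)$ have sum at most $N$. Since the harmonic series diverges,
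\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\,n\omega_n=0 .
\end{equation}

Fix a large $n$, and for $y\in[0,1]^N$ put $x_j:=a_j(n)+w_j(n)y_j$ and
\[
\hat\varphi_j(y_j):=4^n\varphi_j(x_j),\qquad\hat P_l(y):=2^nP_l(x).
\]
Then $\hat\varphi_j(0)=1$, $\hat\varphi_j(1)=4$ and $0\leq\hat\varphi_j\leq4$. Moreover $\sum_l\hat P_l^2=\sum_j\hat\varphi_j$, so that $|\hat P_l|\leq2\sqrt N$. Let $Q_l$ be the Taylor polynomial of $\hat P_l$ of degree $n-1$ at $0$. Taylor's formula gives, on $[0,1]^N$,
\[
|\hat P_l-Q_l|\leq2^n\,\frac{\omega_n^n}{n!}\,B^{n+1}(n!)^2\leq B(2Bn\omega_n)^n=:\eta_n .
\]
Thus $F:=\sum_lQ_l^2$ satisfies
\[
\bigl|F(y)-\textstyle\sum_j\hat\varphi_j(y_j)\bigr|\leq N\eta_n(4\sqrt N+\eta_n)=:\eta_n' .
\]
By \eqref{eq:liminf}, $(\eta_n')^{1/n}\to0$ along a subsequence. We take $n$ in this subsequence, and so large that $\eta_n'\leq1$.

Let $e_j$ be the $j$-th unit vector, and put $\chi_j(t):=F(te_j)-(N-1)$. This is a polynomial of degree at most $2n$ with $|\chi_j-\hat\varphi_j|\leq\eta_n'$ on $[0,1]$. Hence the hypotheses of Proposition~\ref{prop:approx} hold, and
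\[
c^n\leq\sup_{[0,1]^N}\bigl|F(y)-\textstyle\sum_j\chi_j(y_j)\bigr|\leq(N+1)\eta_n' .
\]
This is impossible for large $n$ in the subsequence.
\end{proof}

\section{Proofs of the bounds on length}\label{sec:proofs}

\subsection{Strict certificates}

\begin{lemma}\label{lem:strictupper}
The terms of Definition~\ref{def:strict} form a universal strict scheme of length $6k^2+O(k\log k)$.
\end{lemma}

\begin{proof}
Take strictly admissible data. Then $\psi\leq0$, and $\psi<0$ wherever $g\leq0$, since some $f_j$ is negative there. Hence $w>0$, and $c_i,v,\lambda_i\in A$ by (A0), (A1) and (A2). Also
\[
vw=g\,\xi(g)-(1+g+g^2)\psi>0,\qquad\lambda_i=c_iv+M\xi(-f_i)/w>0 .
\]
As $K\geq k$, we have $\sum_ic_if_i\leq\frac12$. Since $v=g-M\psi/w$, it follows that
\[
g-\textstyle\sum_i\lambda_if_i=g-M\psi/w-v\sum_ic_if_i=v\bigl(1-\sum_ic_if_i\bigr)>0 .
\]
By (A3s) the $t_i$ are positive elements of $A$, and \eqref{eq:strict} follows from $\sigma(\rho(a))=a$.

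Each $\tilde t_i$ contains just one copy of $\tilde\psi$, whose length is $6k-1$, and $\lh(\tilde c_i)=O(\log k)$. Thus $\lh(\tilde t_i)=6k+O(\log k)$ for $i\geq1$, and $\lh(\tilde t_0)=O(k\log k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
The upper bound is Lemma~\ref{lem:strictupper}. Consider a strict scheme for a pair $(\bR,A)$ as in the theorem; a universal scheme is one for $(\bR_0,C^0(\R))$. Fix $1\leq i\leq k$. We show that every variable occurs in $\tilde t_i$.

For rational $a,b>0$, take the constant data $g=-b$ and $f_i=-a$, with all other constraints zero. They are strictly admissible, and \eqref{eq:strict} gives $\sigma(t_i)\geq b/a$. Hence $z_0$ and $z_i$ occur in $\tilde t_i$. Suppose that some other variable $z_j$ does not. Take $g=-1$, $f_i=x_1$ and $f_j=-1$, with all other constraints zero. These data are strictly admissible, so $\sigma(t_i)$ lies in $A$ and is continuous. As $\tilde t_i$ does not involve $z_j$, the previous inequality shows that $\sigma(t_i)\geq1/a$ where $x_1=-a$, for every rational $a>0$. This contradicts continuity at the origin.

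The right-hand side of the identity thus has at least $k(k+1)$ occurrences of variables, and length at least $2k^2$.
\end{proof}

\subsection{Weak certificates}

\begin{lemma}\label{lem:weakupper}
Let $\bR\models T_{\wP}$, let $A$ satisfy \textup{(AwP)}, and take weakly admissible data. In both constructions of Definition~\ref{def:weak}, the functions $H_l,q_l,t_i$ are nonnegative elements of $A$, the $p_l$ are nonnegative, and \eqref{eq:weak} holds. Moreover, $p_l\in A$ provided that $\rho(H_l)E_l\in A$.
\end{lemma}

\begin{proof}
Let $f\in A$. The functions $\pi_0(f),\pi_1(f),\pi_2(f),\theta(f)$ are positive where $f>0$ and vanish elsewhere. They lie in $A$ by (A0), (A2) and (A3w). By the multiplicativity of $\sigma$,
\begin{equation}\label{eq:pi}
\sigma(\pi_2(f))=\pi_0(f)\,\sigma(\xi(\pi_0(f)))=f\,\sigma(\pi_1(f)).
\end{equation}
Likewise $H_l\in A$ is nonnegative, and it is positive exactly where $f_j<0$ for some $j\in I_l$. At those points $E_l>0$ as well. The assertions on signs and membership follow.

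We check pointwise that $\sigma(p_l)g=\sigma(q_l)+\sum_{i\in I_l}\sigma(t_i)f_i$. Where $g\geq0$ we have $p_l=\pi_1(g)$ and $t_i=0$, so this is \eqref{eq:pi}. Where $g<0$ we have $q_l=0$, and \eqref{eq:pi} for $f=-g$ gives
\[
\sigma(p_l)g=g\,\sigma(\pi_1(-g))H_l\,\sigma(E_l)=-\sigma(\pi_2(-g))\sigma(E_l)H_l=\textstyle\sum_{i\in I_l}\sigma(t_i)f_i .
\]
Summing over $l$ yields the identity in \eqref{eq:weak}. All $p_l$ vanish where $g=0$ and are positive where $g>0$. Where $g<0$, some $f_j$ is negative, and $p_l>0$ for the block containing $j$.
\end{proof}

The \emph{dependence graph} of a weak scheme has vertices $1,\ldots,k$. Two distinct vertices $i,j$ are adjacent if $z_j$ occurs in $\tilde t_i$ or $z_i$ occurs in $\tilde t_j$.

\begin{lemma}\label{lem:graph}
Let $\bR$ be a real structure with $\sigma(x)=x^{2d}$, and let $1<s\leq2$. The dependence graph of a weak scheme of width $m$ for $(\bR,G^s(\R^{2m+2}))$ has no independent set of size $2m+1$.
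\end{lemma}

\begin{proof}
Put $N:=2m+1$, and suppose, after renumbering, that $\{1,\ldots,N\}$ is independent. For $y\in\R$ and $a\in\R^N$ put
\[
z(y,a):=(-y,-a_1,\ldots,-a_N,0,\ldots,0)\in\R^{k+1}.
\]
For $i\leq N$ the number $a_i\,\sigma(\tilde t_i(z(y,a)))$ depends only on $y$ and $a_i$; call it $h_i(y,a_i)$. If some $a_i$ is positive, the constant data $z(y,a)$ are weakly admissible, and \eqref{eq:weak} becomes
\begin{equation}\label{eq:separated}
\textstyle\sum_{i=1}^Nh_i(y,a_i)=y\sum_{l=1}^m\tilde p_l(z(y,a))^{2d}+\sum_{l=1}^m\tilde q_l(z(y,a))^{2d}.
\end{equation}

Let $y>0$. Clearly $h_i(y,0)=0$. If $a_i>0$ and the other coordinates of $a$ vanish, then some $\tilde p_l(z(y,a))$ is nonzero, so $h_i(y,a_i)>0$. Furthermore, $h_i(y,\cdot)$ is continuous on $\R$. To see this, apply the scheme to the admissible data $z(y,a)$ in which $y$ is constant, $a_i$ is a coordinate function, and the other $a_j$ equal $1$.

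The data $z(y,0)$ are not admissible, so we approach them by a limit. For $\varepsilon>0$ and $x\in[0,1]^N$, let $P_{y,\varepsilon}(x)\in\R^{2m}$ have as its components the values of $\sqrt y\,\tilde p_l^{\,d}$ and $\tilde q_l^{\,d}$ at $z(y,(x_i^2+\varepsilon)_i)$. As functions of $x\in\R^N$ these data are admissible polynomials, so $P_{y,\varepsilon}$ is smooth. By \eqref{eq:separated},
\[
|P_{y,\varepsilon}(x)|^2=\textstyle\sum_ih_i(y,x_i^2+\varepsilon).
\]
We claim that for each integer $n\geq1$ there is $\varepsilon_n>0$ with the following property:
\begin{quote}
$(*)$ if $0<\varepsilon\leq\varepsilon_n$, then some component of $P_{1/n,\varepsilon}$ violates \eqref{eq:gevrey} on $[0,1]^N$, for order $2$ and $B=n$.
\end{quote}
Otherwise these estimates hold along a sequence $\varepsilon\to0$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges with all derivatives to a map $P$ with components in $G^2([0,1]^N)$. Then $|P(x)|^2=\sum_ih_i(1/n,x_i^2)$. Since $2m<N$, this contradicts Theorem~\ref{thm:squares}.

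We now combine these failures in one set of data. Put $\beta(t):=\exp(-t^{-1/(s-1)})$ for $t>0$ and $\beta(t):=0$ otherwise; this is the standard flat function in $G^s(\R)$. Define
\[
\varepsilon(y):=\textstyle\sum_{j\geq1}2^{-j}\min(1,\varepsilon_1,\ldots,\varepsilon_j)\,\beta(y-1/j).
\]
The translates of $\beta$ in this sum satisfy \eqref{eq:gevrey} uniformly on each compact set, so $\varepsilon(\cdot)\in G^s(\R)$. We have $\varepsilon(y)>0$ for $y>0$. Also $\varepsilon(1/n)\leq\varepsilon_n$, since only the indices $j>n$ contribute at $1/n$.

Consider the data $z(y,(x_i^2+\varepsilon(y))_i)$ as functions of $(y,x)\in\R^{N+1}=\R^{2m+2}$. They lie in $G^s$, and they are weakly admissible, because $g=-y<0$ implies $f_1<0$. The resulting functions $p_l^d$ and $q_l^d$ therefore lie in $G^s\subseteq G^2$, and satisfy \eqref{eq:gevrey} for order $2$ on $[0,1]^{N+1}$ with a common $B$. Restricting to $y=1/n$ with $n\geq B$, and noting that $\sqrt y\leq1$, we obtain a contradiction with $(*)$.
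\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
In the universal construction $\rho(H_l)E_l\in A$ by (A3w), so it is a universal scheme by Lemma~\ref{lem:weakupper}. We have $\lh(\tilde H_l)=7|I_l|$, and hence $\lh(\tilde t_i)\leq7k/m+O(1)$. The $\tilde p_l$ and $\tilde q_l$ have total length $O(k)$. This proves the upper bound.

By Tur\'an's theorem, a graph on $k$ vertices whose independent sets have size at most $a$ has at least $k^2/(2a)-k/2$ edges. The graph in Lemma~\ref{lem:graph} thus has at least $k^2/(4m)-k/2$ edges. Distinct edges account for distinct occurrences of variables in $\tilde t_1,\ldots,\tilde t_k$, and the factors $z_i$ in the identity supply $k$ more. The length of the scheme is therefore at least
\[
2\Bigl(\frac{k^2}{4m}+\frac k2\Bigr)-1\geq\frac{k^2}{2m}.
\]
By Proposition~\ref{prop:axioms}, every universal weak scheme is a scheme for $(\bR_\infty,G^2(\R^{2m+2}))$, so the bound applies to $W_m(k)$.
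\end{proof}

\section{Verification of the examples}\label{sec:verification}

\subsection{The axioms for Gevrey functions}

\begin{proof}[Proof of Proposition~\ref{prop:axioms}]
There is $c>0$ such that $\Re(1/z)\geq c/x$ and $\Re(1/z^2)\geq c/x^2$ whenever $x>0$ and $|z-x|\leq x/4$. Fix $b\in\R$. By Cauchy's estimate, the $j$-th derivative of $x^be^{-1/x}$ is bounded by $C\,4^jj!\,x^{b-j}e^{-c/x}$. This tends to $0$ as $x\downarrow0$, and $x^{-j}e^{-c/x}\leq c^{-j}j!$ for all $j$. Hence $x^be^{-1/x}$, extended by zero to $x\leq0$, lies in $G^2(\R)\subseteq G^s(\R)$. Composition with these functions, for $b=0$, $1/2d$ and $-1$, gives (A2), (A3w) and (A4w).

Axiom (A0) is clear. Axioms (A1), (A3s), (A$\delta$) and (A$\nu$) involve composition with functions that are analytic near the values concerned. In (A4s), every point has a neighbourhood on which either $g$ has no zero or $\xi(f)$ vanishes identically.

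For (A5w), put $\Psi(x,v):=4\exp(-1/x^2-1/v)/(3x+v)$ if $x,v>0$, and $\Psi(x,v):=0$ otherwise. Cauchy's estimate on the polydisc with radii $x/4$ and $v/4$ gives
\[
|\partial_x^i\partial_v^j\Psi|\leq C\,4^{i+j}\,i!\,j!\;x^{-i-1}e^{-c/x^2}\,v^{-j}e^{-c/v}\qquad(x,v>0).
\]
As before, all derivatives tend to $0$ at the boundary of the quadrant, and $\Psi\in G^2(\R^2)$. If $\{h\geq0\}\subseteq\{g\geq0\}$, then $g+4h>0$ implies $g\geq0$. Consequently $\xi(g^2)\xi(g+4h)(g+h)^{-1}=\Psi(g,g+4h)$, which lies in $G^s(U)$.
\end{proof}

\subsection{The short construction}

\begin{lemma}\label{lem:root}
In $\bR_r$ put $\varphi(a):=a\,\xi(\xi(a))^{2d}$ and $\Phi(a_1,\ldots,a_k):=\bigl(\sum_i\varphi(a_i)\bigr)^{1/2d}$. Then $\Phi\in C^r(\R^k)$. If $r=\infty$, then $\Phi\in G^s(\R^k)$ for every $s>2$.
\end{lemma}

\begin{proof}
We work on a cube $[-T,T]^k$. Constants $C$ may depend on $T,k,d,r,s$, but not on the point or the order of differentiation. Put $H(a):=\sum_i\varphi(a_i)$ and $a_*:=\max_ia_i$. The function $\Phi$ vanishes on the orthant $\{a_*\leq0\}$. Outside it $H>0$, and $a_*$ is at most the distance to the orthant. Once $\varphi$ is known to be $C^r$, it therefore suffices for the first assertion to show that each derivative of $\Phi$ of order at most $r$ is $o(a_*)$ as $a_*\downarrow0$. For order zero this is clear.

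Fix $a$ with $a_*>0$ and an integer $1\leq n\leq r$. Suppose that $M>0$ satisfies
\begin{equation}\label{eq:hyp}
|\varphi^{(j)}(a_i)|\leq j!\,H(a)M^j\qquad(1\leq i\leq k,\ 1\leq j\leq n).
\end{equation}
Let $H_n$ be the Taylor polynomial of $H$ of degree $n$ at $a$. On the complex polydisc with centre $a$ and radius $1/((2k+1)M)$ we have $|H_n/H(a)-1|\leq k\sum_{j\geq1}(2k+1)^{-j}=\frac12$. Hence $H_n^{1/2d}$ is holomorphic and bounded by $2\Phi(a)$ there. Its derivatives at $a$ of order at most $n$ are those of $\Phi$, so
\begin{equation}\label{eq:concl}
|\partial^\alpha\Phi(a)|\leq2\,n!\,\bigl((2k+1)M\bigr)^n\,\Phi(a)\qquad(|\alpha|=n).
\end{equation}

If $r<\infty$, then $\varphi=\ReLU^{2db+1}$ with $b:=(2r+2)^2\geq r+2$. Thus $\varphi$ is $C^r$, \eqref{eq:hyp} holds with $M=C/a_*$, and $\Phi(a)\leq Ca_*^b$. By \eqref{eq:concl}, $\partial^\alpha\Phi(a)=O(a_*^{b-r})=o(a_*)$.

Now let $r=\infty$ and $\kappa:=s-1>1$. For $0<x\leq T$ write $L=L(x):=e^{1/x}$, so that $\varphi(x)=xe^{-2dL}$. On the complex disc $|z-x|\leq x^2/(2(1+T)L)$ we have $x/2\leq|z|\leq2x$ and $|1/z-1/x|\leq1/L$. Hence $|e^{1/z}-L|\leq L(e^{1/L}-1)\leq2$, and $|\varphi(z)|\leq2e^{4d}\varphi(x)$. Since $x^{-2}=(\log L)^2\leq CL^{\kappa-1}$, Cauchy's estimate gives
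\[
|\varphi^{(j)}(x)|\leq j!\,\varphi(x)\,(CL^\kappa)^j\qquad(j\geq1).
\]
In particular $\varphi$ is smooth on $\R$, and all its derivatives vanish on $(-\infty,0]$.

Put $L_*:=L(a_*)$. If $0<x\leq a_*$, then $L\geq L_*$, and
\[
\varphi(x)\leq\varphi(a_*)\,e^{-(L-L_*)},\qquad L\leq(L_*+\kappa n)\Bigl(1+\frac{L-L_*}{\kappa n}\Bigr)\leq(L_*+\kappa n)\,e^{(L-L_*)/(\kappa n)} .
\]
For $j\leq n$ it follows that $\varphi(x)L^{\kappa j}\leq H(a)(L_*+\kappa n)^{\kappa j}$. Thus \eqref{eq:hyp} holds with $M=C(L_*+\kappa n)^\kappa$. As $\Phi(a)\leq Ce^{-L_*}$, we obtain from \eqref{eq:concl}
\[
|\partial^\alpha\Phi(a)|\leq C^{n+1}\,n!\,e^{-L_*}(L_*+\kappa n)^{\kappa n}\qquad(|\alpha|=n).
\]
For fixed $n$ this is $o(a_*)$, so $\Phi$ is smooth. Finally, $(L_*+\kappa n)^{\kappa n}\leq(\kappa n)^{\kappa n}e^{L_*}$ and $n^n\leq e^nn!$. Hence $|\partial^\alpha\Phi|\leq C^{n+1}(n!)^{1+\kappa}$ on the cube, and $\Phi\in G^s(\R^k)$.
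\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
In each case $A$ satisfies (AwP), so by Lemma~\ref{lem:weakupper} we need only show that $\rho(H_1)\in A$. In case (1) this is assumed. In the other two cases $\rho(H_1)=\Phi(-f_1,\ldots,-f_k)$, and Lemma~\ref{lem:root} applies.
\end{proof}

\subsection{Arbitrary functions}

\begin{proof}[Proof of Proposition~\ref{prop:arbitrary}]
The term $\chi(z):=\xi(z)/\xi(z)$ takes the value $1$ for $z>0$ and $0$ otherwise. With $\tilde M$ and $\tilde c_i$ as in Definition~\ref{def:strict}, put
\[
\tilde b:=\chi(z_0)z_0+1-\chi(z_0),\qquad\tilde\mu_i:=\tilde b\,\tilde c_i-\tilde M\chi(-z_i)/z_i,\qquad\tilde u:=z_0-\textstyle\sum_i\tilde\mu_iz_i .
\]
For strictly admissible data we have $\mu_i\geq bc_i>0$ and $u\geq g-b/2+M\sum_i\chi(-f_i)$. Where $g>0$ this gives $u\geq g/2>0$, and elsewhere it gives $u\geq g^2+g+\frac12>0$. Hence $\tilde t_0:=\rho(\tilde u)$ and $\tilde t_i:=\rho(\tilde\mu_i)$ form a scheme, of length $O(k\log k)$.

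For the lower bound, take $\Q$ with $\sigma=\rho=\xi=\ReLU$, $\delta=2\ReLU+1$ and $\nu=\max$, where $\ReLU(x)=\max(x,0)$. This is a model of $T_{\sP}$ \cite[Lemma~5.3]{KGMM}. The height of a fraction in lowest terms is the larger of the absolute values of its numerator and denominator. The value of each operation of the model has height at most three times the product of the heights of its arguments. By induction, the value of a term $\tilde t$ at $(1,\ldots,1)$ has height at most $3^{\lh(\tilde t)}$. For the data $g=f_1=\cdots=f_k=1$, positivity therefore gives $t_i\geq3^{-\lh(\tilde t_i)}$, and \eqref{eq:strict} gives $\sum_{i=1}^k3^{-\lh(\tilde t_i)}<1$. By the inequality of the arithmetic and geometric means, $\sum_{i=1}^k\lh(\tilde t_i)>k\log_3k$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The shortest universal certificates, strict or weak, have quadratic expanded length. These bounds count repeated subterms each time they occur, and are compatible with the straight-line programs of linear size in \cite[Proposition~7.2]{KGMM}. They show that the sharing of subterms in those programs is necessary.

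We have not determined the leading constants; our bounds differ asymptotically by a factor of $3$ in the strict case and of $14$ in the weak case of width one. The proof of Theorem~\ref{thm:squares} remains valid when $(n!)^2$ is replaced by any positive sequence $M_n$ with $\sum_n(n!/M_n)^{1/n}=\infty$, and we do not know whether this condition is necessary outside the Gevrey scale. Nor do we know whether weak schemes for $C^\infty$-functions can require quadratic length when $\exp(-1/x)$ is replaced by another smooth gate.

\end{document}
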